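\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\R{\mathbb R}
\def\Ac{\mathcal A}\def\Hc{\mathcal H}\def\Ec{\mathcal E}
\def\d{\mathrm d}\def\1{\mathbf 1}\def\eps{\varepsilon}\def\al{\alpha}
\def\en{\mathfrak e}\def\df{\mathfrak d}\def\ex{\mathrm e}
\def\ch{\mathsf c}\def\sh{\mathsf s}
\def\BMO{\mathrm{BMO}}\def\dr{\mathrm{dr}}\def\vol{\mathrm{vol}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\esssup}{ess\,sup}
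\allowdisplaybreaks

\begin{document}
\title{Come together: equilibria of state-dependent time-inconsistent\\
drift control with rewards of quadratic growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies drift control problems whose reward depends on the state from which it is evaluated. Rewards may grow quadratically, coefficients may be measurable functionals of the path, and the bounded, uncontrolled volatility may degenerate. We assume that the Hamiltonian has a strong maximum in the action, and that the rewards are $C^{1,\kappa}$ in the reference state, with a gradient that is Lipschitz in the action. We characterise equilibria by one family of backward stochastic differential equations (BSDEs). If the criterion is coercive, and the actions either are bounded or act on every direction of the noise, we prove that on any horizon there is exactly one equilibrium among the controls whose remaining energy grows at most quadratically. This provides a well-posedness theorem covering the time-inconsistent linear--quadratic regulator, a case left open by Possama\"i and Rodriguez Polo.
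\end{abstract}

\section{Introduction}

Dynamic programming presumes that an agent ranks future plans in the same way whenever she looks at them. When her ranking changes, Strotz \cite{St} proposed to treat her successive selves as players of a game, and to look for a plan that none of them wishes to alter. In continuous time this leads to equilibria defined by deviations on short intervals, and to extended Hamilton--Jacobi--Bellman (HJB) systems; see Ekeland and Lazrak \cite{EL}, Yong \cite{Yo}, and Bj\"ork, Khapko, and Murgoci \cite{BKM}. Such a model predicts behaviour only if an equilibrium exists and is unique.

Most is known when preferences depend on the \emph{date} of evaluation. Hern\'andez and Possama\"i \cite{HP} developed a non-Markovian theory for this case. It is tied to backward Volterra equations containing a diagonal term, studied by Wang and Yong \cite{WY}, Hamaguchi \cite{Ha} and, for quadratic generators and small data, Hern\'andez \cite{He}. Recent Markovian results include the existence of relaxed equilibria \cite{WYZZ} and global well-posedness with controlled volatility \cite{FN}.

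Our subject is dependence on the \emph{state} of evaluation, that is, criteria of the form
\[
J(t,\al)=\E^{\P^\al}\bigg[\int_t^Tf_s(X_t,\al_s)\,\d s+\xi(X_t)\,\bigg|\,\mathcal F_t\bigg],
\]
where $f_s(y,a)$ and $\xi(y)$ are random rewards measured against a reference point $y$. The basic example is the regulator, $f_s(y,a)=-|a|^2/2$ and $\xi(y)=-\Gamma|X_T-y|^2/2$. For Markovian, uniformly elliptic models with smooth coefficients, Lei and Pun \cite{LP} obtain global classical solutions by Schauder estimates when only the drift is controlled. Huang, Yu, and Zhang \cite{HYZ} do so for entropy-regularised problems with bounded coefficients, using one derivative in $y$.

The closest work is that of Possama\"i and Rodriguez Polo \cite{PR}. They derive a system of three BSDEs, prove necessity and verification theorems for smooth value functions, and give a well-posedness theorem for globally Lipschitz generators \cite[Theorem 3.12]{PR}. That theorem excludes the regulator. They leave open an extension that would cover it, and with it the uniqueness of the regulator's equilibrium. The Lipschitz hypothesis is in fact very restrictive: it forces the drift not to depend on the action (Remark \ref{rem:lip}).

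Three obstacles stand in the way. The equilibrium condition involves a martingale integrand $Z_t(y)$ at the random point $y=X_t$, where it is not a priori defined. With unbounded actions, the equations form an infinite system of quadratic BSDEs with large data. Finally, the rewards are unbounded, so that no estimate is uniform in the state. Our contributions are as follows. The first three are obtained under Assumption \ref{ass:main}: quadratic growth, $C^{1,\kappa}$ dependence on $y$ with a gradient that is Lipschitz in the action, and a strong maximum of the Hamiltonian.

\textit{$(i)$ A diagonal with little regularity.} We construct $Z_t(X_t)$ for every admissible control, for any $\kappa>0$ and in any dimension. We use no ellipticity, no Markov property, and no continuity in the running state.

\textit{$(ii)$ Necessity and verification.} An admissible control is an equilibrium if and only if it maximises the Hamiltonian along this diagonal. No smoothness of the value is assumed.

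\textit{$(iii)$ Global well-posedness.} If the actions are bounded, or act on every direction of the noise, there is at most one admissible equilibrium. If the criterion is also coercive, there is exactly one. Neither the horizon nor the data need be small. With one more derivative in $y$, the system of \cite{PR} is well posed too.

\textit{$(iv)$ The regulator.} In every dimension, for an invertible volatility and any control matrix, the regulator has a linear equilibrium, and no other admissible one, whether nonlinear or path dependent. For the different notion of open-loop equilibrium, uniqueness in scalar linear--quadratic problems is due to Hu, Jin, and Zhou \cite{HJZ}.

Several tools are borrowed. Mollification is a standard route to It\^o--Wentzell formulae; see Krylov \cite{Kr}. Exponential Lyapunov functions for quadratic equations come from Kobylanski \cite{Ko}, Bensoussan and Frehse \cite{BF}, and Xing and \v Zitkovi\'c \cite{XZ}. Our local fixed point follows the BMO scheme of Hu and Tang \cite{HT}. Balancing growth against Gaussian tails is Tychonoff's argument for the heat equation \cite{Ty}. What we add is a dyadic energy estimate centred at the moving point $X_t$. It turns the infinite system into a small perturbation of one scalar equation, with constants sharp enough for Tychonoff's argument.

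Section \ref{sec:model} describes the game, Section \ref{sec:main} states the results, and Section \ref{sec:lq} treats the regulator. The proofs of the main results are in the appendices.

{\footnotesize\textbf{Notations:} $T>0$ is fixed, $|\cdot|$ is the Euclidean norm of vectors and matrices, and $B_\rho$ is the open ball of $\R^n$ with centre $0$ and radius $\rho$. A subscript on an expectation or a probability denotes conditioning on the filtration. Controls are identified when they agree $\d t\otimes\d\P$--a.e.\par}

\section{Time-inconsistent stochastic control}\label{sec:model}

\subsection{Probabilistic setting}

Let $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\P)$ satisfy the usual conditions, with $\mathcal F_0$ trivial. Let $W$ be a $d$-dimensional Brownian motion with the predictable representation property. For predictable $\mu$ and $\sigma$, the state is the $\R^n$-valued process
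\[
X_t=x_0+\int_0^t\mu_s\d s+\int_0^t\sigma_s\d W_s,\quad\text{and we put}\quad
R_t:=1+\sup_{s\le t}|X_s|,\quad \tau_N:=T\wedge\inf\{t:R_t\ge N\}.
\]
Actions lie in a closed set $A\subset\R^k$ containing $0$. The $\R^d$-valued map $b_t(a)$ is jointly measurable, and predictable in $(t,\omega)$. A \emph{control} is a predictable $A$-valued process $\al$ with $\int_0^T|\al_s|^2\d s<\infty$. Let $D^\al$ be the stochastic exponential of $\int b_s(\al_s)\cdot\d W_s$. When it is a martingale, we set $\d\P^\al:=D_T^\al\d\P$ and $W^\al:=W-\int b_s(\al_s)\d s$. We write $\E^\al$ for the expectation under $\P^\al$, and
\[
\en^\al_t:=R_t^2+\E^\al_t\int_t^T|\al_s|^2\d s.
\]
We denote by $\Ac_K$ the set of controls for which $D^\al$ is a martingale and $\en^\al\le KR^2$. The \emph{admissible} controls are those of $\Ac:=\bigcup_K\Ac_K$. Under Assumption \ref{ass:main}, they include all controls with $|\al|\le CR$, and $\Ac$ is stable under the concatenation $\al\otimes_s\al':=\al\1_{[0,s)}+\al'\1_{[s,T]}$; see Appendix \ref{app:A}.

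\subsection{Target functional}

The rewards $f_t(y,a)$ and $\xi(y)$ are jointly measurable, the former predictable and the latter $\mathcal F_T$-measurable. For $\al\in\Ac$, define
\[
Y_t^\al(y):=\E_t^\al\bigg[\int_t^Tf_s(y,\al_s)\d s+\xi(y)\bigg],\qquad J(t,\al):=Y_t^\al(X_t).
\]
The Markovian criterion of \cite{PR} corresponds to $f_s(y,a)=f(s,y,X_s,a)$, $\xi(y)=\xi(y,X_T)$ and $\mu=0$.

\subsection{Game formulation}

\begin{definition}[Equilibrium control]\label{def:eq}
A control $\al^\star\in\Ac$ is an equilibrium if, for all $t\in[0,T)$ and $\al\in\Ac$,
\[
\ell^{-1}\big(J(t,\al\otimes_{t+\ell}\al^\star)-J(t,\al^\star)\big)^+\longrightarrow0\quad\text{in probability, as }\ell\downarrow0.
\]
\end{definition}

This is the usual first-order condition of \cite{BKM,EL}. In \cite[Definition 2.4]{PR} the convergence is required to be uniform in $(t,\omega,\al)$. We prove uniqueness under the weaker requirement above. Our equilibria satisfy it uniformly in $\al$, but we claim no uniformity in $(t,\omega)$.

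\subsection{Functional spaces}

Fix $\kappa\in(0,1]$. For $\rho\ge1$ and $\varphi:\R^n\to\R$, let
\[
[\varphi]_\rho:=\sup_{B_\rho}|\nabla\varphi|+\sup_{y\ne y'\in B_\rho}\frac{|\nabla\varphi(y)-\nabla\varphi(y')|}{|y-y'|^\kappa},\qquad
\|\varphi\|_\rho:=\sup_{B_\rho}|\varphi|+[\varphi]_\rho,
\]
both being infinite if $\varphi$ has no $C^1$ version on $B_\rho$. We view random fields as processes in the Hilbert space $\Hc:=L^2(\R^n,\ex^{-|y|}\d y)$. For a predictable process $u$, we let $\|u\|^2_{\BMO(\Q)}$ be the supremum, over stopping times $\vartheta$, of $\|\E^\Q_\vartheta\int_\vartheta^T|u_s|^2\d s\|_\infty$.

Fix a smooth even probability density $\chi$ supported in $B_{1/2}$. Put $\chi_r:=r^{-n}\chi(\cdot/r)$ and $P_r\varphi:=\chi_r*\chi_r*\varphi$.

\begin{definition}[Diagonal]\label{def:diag}
The diagonal of a predictable process $Z$ with components in $\Hc$ is
$\widehat Z_t:=\lim_{j\to\infty}(P_{2^{-j}}Z_t)(X_t)$, provided that the limit exists $\d t\otimes\d\P$--a.e.
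\end{definition}

If $Z_t$ is continuous in $y$, then $\widehat Z_t=Z_t(X_t)$.

\section{Main results}\label{sec:main}

\subsection{An informal derivation of the BSDE system}

For $\al\in\Ac$, martingale representation in $\Hc$ yields $Z^\al$ such that $(Y,Z)=(Y^\al,Z^\al)$ solves
\begin{equation}\label{eq:bsde}
Y_t(y)=\xi(y)+\int_t^T\big(f_s(y,\al_s)+b_s(\al_s)\cdot Z_s(y)\big)\d s-\int_t^TZ_s(y)\cdot\d W_s.
\end{equation}
The self of time $t$ uses $y=X_t$. She should therefore maximise $h_t(\widehat Z_t,\cdot)$, where
\[
h_t(z,a):=f_t(X_t,a)+b_t(a)\cdot z,\qquad H_t(z):=\sup_{a\in A}h_t(z,a).
\]
If $a_t^\star(z)$ denotes the maximiser, the system is closed by
\begin{equation}\label{eq:foc}
\al_t=a_t^\star(\widehat Z_t),\quad \d t\otimes\d\P\text{--a.e.}
\end{equation}
By a solution of \eqref{eq:bsde}--\eqref{eq:foc} we mean one with $\al\in\Ac$ and $\|Y_t\|_\Hc\le CR_t^2$ for some $C$. Dominated convergence under $\P^\al$ then forces $(Y,Z)=(Y^\al,Z^\al)$.

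The idea of the proofs is as follows. While $R\le N$, the gradient of $Y_t$ is of order $N$, so selves whose reference points are much closer than $1/N$ nearly agree. The average of $Y_t$ over such a ball around $X_t$ therefore nearly solves the scalar BSDE with generator $H$. We show that errors are then amplified by at most $\ex^{CN^2}$. The probability that $R$ climbs from $N/2$ to $N$ in time $\ell$ is at most $\ex^{CN^2-N^2/(C\ell)}$, which prevails for small $\ell$.

\subsection{Assumptions}

Below, $L\ge1$ is a constant, and the inequalities hold for all values of the variables.

\begin{assumption}[Regularity and growth]\label{ass:main}\leavevmode

$(i)$ $|\sigma_t|\le L$, $|\mu_t|+|b_t(0)|\le LR_t$, and $|b_t(a)-b_t(a')|\le L|a-a'|$.

$(ii)$ The rewards are $C^1$ in $y$, $f$ is continuous in $a$, $|\xi(0)|\le LR_T^2$, $|f_t(0,a)|\le L(R_t^2+|a|^2)$, and
\[
[\xi]_\rho\le L(\rho+R_T),\quad[f_t(\cdot,0)]_\rho\le L(\rho+R_t),\quad[f_t(\cdot,a)-f_t(\cdot,a')]_\rho\le L|a-a'|.
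\]
$(iii)$ There is a jointly measurable, predictable maximiser $a_t^\star(z)$ with $|a_t^\star(0)|\le LR_t$ and
\[
h_t(z,a)\le H_t(z)-L^{-1}|a-a_t^\star(z)|^2.
\]
\end{assumption}

Given $(i)$ and $(ii)$, condition $(iii)$ holds, for a larger $L$, if $A$ is convex, $b$ is affine in $a$, and $f$ is uniformly strongly concave in $a$.

\begin{assumption}[Actions]\label{ass:act}
Either $A$ is bounded, or $|z|\le L(R_t+|a_t^\star(z)|)$ for all $z\in\R^d$.
\end{assumption}

The second alternative is what we mean by acting on every direction of the noise.

\begin{assumption}[Coercivity]\label{ass:coer}
For all $\al\in\Ac$ and $t\le T$, $J(t,\al)\le LR_t^2-L^{-1}\E_t^\al\int_t^T|\al_s|^2\d s$.
\end{assumption}

Up to enlarging $L$, this holds if $A$ is bounded, or if $\xi(y)\le C(1+|y|^2)$ and $f_t(y,a)\le C(1+|y|^2)-|a|^2/C$.

\begin{remark}[The Lipschitz hypothesis of \cite{PR}]\label{rem:lip}
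Assumption 3.11 of \cite{PR} requires in particular that $(z,v)\mapsto\nabla_yf_t(y,a_t^\star(z))+v\,b_t(a_t^\star(z))$ be globally Lipschitz, where $v\in\R^{n\times d}$. Letting $|v|\to\infty$ shows that $b_t(a_t^\star(z))$ equals some $\bar b_t$ independent of $z$. Then $f_t(X_t,a)+b_t(a)\cdot z\le H_t(0)+\bar b_t\cdot z$ for all $z$, so that $b_t(a)=\bar b_t$ for every $a$. Thus no problem with a controlled drift satisfies it, even for compact $A$.
\end{remark}

\subsection{Necessity and verification}

\begin{proposition}[Existence of the diagonal]\label{prop:diag}
Let Assumption \ref{ass:main}$(i)$--$(ii)$ hold and let $\al\in\Ac$. Then $\widehat Z^\al$ exists, and the limit defining it also holds in $L^2([0,T])$, almost surely.
\end{proposition}

\begin{theorem}[Characterisation]\label{thm:char}
Let Assumption \ref{ass:main} hold. A control $\al^\star\in\Ac$ is an equilibrium if and only if $\al^\star=a^\star(\widehat Z^{\al^\star})$. In that case, for every $t<T$,
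\begin{equation}\label{eq:unif}
\ell^{-1}\esssup_{\al\in\Ac}\big(J(t,\al\otimes_{t+\ell}\al^\star)-J(t,\al^\star)\big)\longrightarrow0\quad\text{in probability, as }\ell\downarrow0.
\end{equation}
\end{theorem}

The proofs are in Appendices \ref{app:A} and \ref{app:B}.

\subsection{Well-posedness of the solution}

The following is our main result. It is proved, with its corollaries, in Appendix \ref{app:C}.

\begin{theorem}[Well-posedness]\label{thm:main}
Let $T>0$ be arbitrary and let Assumption \ref{ass:main} hold.

$(i)$ Under Assumptions \ref{ass:act} and \ref{ass:coer}, there is exactly one equilibrium in $\Ac$. Equivalently, \eqref{eq:bsde}--\eqref{eq:foc} has exactly one solution.

$(ii)$ Under Assumption \ref{ass:act} alone, there is at most one equilibrium in $\Ac$.

$(iii)$ Without either of these two assumptions, an equilibrium satisfying $|\al^\star|\le CR$ for some $C$ is the only equilibrium in $\Ac$.
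\end{theorem}

In our notation, the system of \cite{PR} has $\mu=0$ and reads
\begin{equation}\label{eq:PR}
\begin{cases}
\displaystyle\mathcal Y_t=\xi(X_T)+\int_t^T\Big(H_s\big(\mathcal Z_s-\sigma_s^\top\widehat{\partial Y}_s\big)-\tfrac12\Tr\big[\sigma_s\sigma_s^\top\widehat{\partial\partial Y}_s\big]-\Tr\big[\sigma_s^\top\widehat{\partial Z}_s\big]\Big)\d s-\int_t^T\mathcal Z_s\cdot\d W_s,\\[2mm]
\displaystyle\partial Y_t=\nabla\xi+\int_t^T\big(\nabla f_s(\cdot,\al_s)+\partial Z_s\,b_s(\al_s)\big)\d s-\int_t^T\partial Z_s\,\d W_s,\\[2mm]
\displaystyle\partial\partial Y_t=\nabla^2\xi+\int_t^T\big(\nabla^2f_s(\cdot,\al_s)+\partial\partial Z_s\,b_s(\al_s)\big)\d s-\int_t^T\partial\partial Z_s\,\d W_s,
\end{cases}
\end{equation}
where $\al:=a^\star(\mathcal Z-\sigma^\top\widehat{\partial Y})$, and the diagonals are understood as in Definition \ref{def:diag}.

\begin{corollary}[The three-equation system]\label{cor:PR}
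Let Assumptions \ref{ass:main}, \ref{ass:act} and \ref{ass:coer} hold with $\mu=0$. Suppose that each pair $(\partial_{y_i}f,\partial_{y_i}\xi)$ also satisfies Assumption \ref{ass:main}$(ii)$. Then \eqref{eq:PR} has exactly one solution with $\al\in\Ac$ and $|\mathcal Y|+\|\partial Y\|_\Hc+\|\partial\partial Y\|_\Hc\le CR^2$ for some $C$. Its control is the equilibrium $\al^\star$, and $\mathcal Y_t=J(t,\al^\star)$.
\end{corollary}

\begin{corollary}[Feedback form]\label{cor:markov}
Suppose that $\Omega$ is the Wiener space and that $X$ solves an SDE with Lipschitz coefficients. Suppose that $b$, $f$ and $a^\star$ are Borel functions of the current state $x$ and of their other arguments, that $\xi$ is a Borel function of $(y,X_T)$, and that Assumptions \ref{ass:main} and \ref{ass:act} hold for all $x$ with $1+|x|$ in place of $R$. Then any equilibrium has the form $\al_t^\star=\phi(t,X_t)$ with $\phi$ Borel.
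\end{corollary}

\begin{remark}[Scope]
Coercivity cannot be dropped from Theorem \ref{thm:main}$(i)$. Take $X=W$ scalar, $A=\R$, $b(a)=a$, $f=-a^2/2$ and $\xi=X_T^2/2$. For an equilibrium, $\ex^Y$ would be a positive $\P$--local martingale, so that $\E[\ex^{W_T^2/2}]<\infty$. This fails for $T\ge1$.

We do not treat all generators with the stochastic Lipschitz constant suggested in \cite{PR}. In particular, for unbounded $A$, Assumption \ref{ass:main}$(ii)$ does not let the coefficient of $|a|^2$ depend on $y$. General existence without Assumption \ref{ass:act} is also left open.
\end{remark}

\section{An example: the linear--quadratic time-inconsistent regulator}\label{sec:lq}

\subsection{Problem setting}

Let $n=d$, $A=\R^k$, $\mu=0$, and let $\sigma$ be constant and invertible. For matrices $\bar a\in\R^{n\times n}$, $\bar b\in\R^{n\times k}$ and a symmetric $\Gamma\ge0$, take
\[
b_t(a)=\sigma^{-1}(\bar aX_t+\bar ba),\qquad f_t(y,a)=-\tfrac12|a|^2,\qquad\xi(y)=-\tfrac12(X_T-y)\cdot\Gamma(X_T-y).
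\]
Then $a^\star(z)=(\sigma^{-1}\bar b)^\top z$, and Assumptions \ref{ass:main} and \ref{ass:coer} hold. Assumption \ref{ass:act} holds when $\bar b$ has rank $n$. In that case, which includes the scalar model of \cite[Section 4]{PR} with $\bar b\neq0$, Corollary \ref{cor:PR} applies.

\subsection{Uniqueness of the equilibrium}

No rank condition is needed for the next result. The quadratic \emph{Ansatz} in its proof is the classical one \cite{BKM,PR}.

\begin{proposition}
Let $S:=\bar b\bar b^\top$. For every $T$, the system
\[
\Pi'+\bar a^\top\Pi+\Pi\bar a-\Pi S\Pi+\Sigma^\top S\Sigma=0,\qquad
\Sigma'+\big(\bar a-S(\Pi-\Sigma)\big)^\top\Sigma=0,\qquad\Pi_T=\Sigma_T=\Gamma,
\]
has a solution on $[0,T]$, and $\al_t^\star=-\bar b^\top(\Pi_t-\Sigma_t)X_t$ is the only equilibrium of the regulator in $\Ac$.
\end{proposition}

\begin{proof}
On the maximal interval of existence, $\Pi$ is symmetric. With $F:=\bar a-S(\Pi-\Sigma)$, the first equation becomes
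\[
\Pi'+F^\top\Pi+\Pi F+(\Pi-\Sigma)^\top S(\Pi-\Sigma)=0.
\]
Let $\Phi'=-\Phi F$ with $\Phi_T$ the identity. Then $\Sigma=\Phi^\top\Gamma$ and $\Pi\ge\Phi^\top\Gamma\Phi\ge0$, so $|\Sigma|^2\le|\Gamma|\Tr\Pi$. Hence $-(\Tr\Pi)'\le C\Tr\Pi$, which excludes explosion. It\^o's formula gives
\[
Y_t^{\al^\star}(y)=-\tfrac12X_t\cdot\Pi_tX_t+X_t\cdot\Sigma_ty-\tfrac12y\cdot\Gamma y-\tfrac12\int_t^T\Tr[\sigma\sigma^\top\Pi_s]\d s.
\]
Thus $\widehat Z_t=-\sigma^\top(\Pi_t-\Sigma_t)X_t$ and \eqref{eq:foc} holds. Apply Theorems \ref{thm:char} and \ref{thm:main}$(iii)$.
\end{proof}

When $\bar b$ has rank $n$, Theorem \ref{thm:main}$(i)$ also covers nonlinear versions of this model. One may replace $\bar aX_t$ by any predictable process bounded by $CR_t$. One may also take $\xi(y)=-\varphi(\zeta-y)$, where $\varphi\ge0$ has a Lipschitz gradient and $|\zeta|\le CR_T$. For instance, $\zeta$ can be the running maximum, and $\varphi$ can be non-convex, or the loss-averse penalty $\Gamma_+(u^+)^2+\Gamma_-(u^-)^2$.

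\appendix

\section{Estimates along the diagonal}\label{app:A}

Unless stated otherwise, $C$ depends only on $L$, $\kappa$, $T$, the dimensions and the fixed kernels. For an It\^o process we write $\d\Theta=\dr^\al(\Theta)\d t+\vol(\Theta)\cdot\d W^\al$.

\subsection{Preliminaries}

We use three known results.

\textbf{(F1)} \cite[Chapter 2]{Ka}. For $p\in\mathbb N$, $\E^\Q_\vartheta(\int_\vartheta^T|u|^2\d s)^p\le p!\,\|u\|_{\BMO(\Q)}^{2p}$. Hence $\E^\Q_\vartheta\exp\int_\vartheta^T|u|^2\d s\le2$ when $\|u\|_{\BMO(\Q)}^2\le1/2$.

\textbf{(F2)} \cite[Theorems 2.3 and 3.6]{Ka}, \cite[Appendix]{HT}. If $\|\beta\|_{\BMO(\Q)}\le c$, the Girsanov transform of $\Q$ with drift $\beta$ is a probability $\Q'$. The norms of $\BMO(\Q)$ and $\BMO(\Q')$ are equivalent, with constants depending only on $c$.

\textbf{(F3)} \cite[Proposition 3]{BH}; \cite[Theorem 4.1]{MW} for our filtration. Let $\zeta$ be bounded and $\gamma\ge1$. Let $F_t(z)$ be predictable and convex in $z$, with $|F_t(z)|\le u_t^2+\gamma|z|^2/2$ and $|F_t(z)-F_t(z')|\le C(|u_t|+|z|+|z'|)|z-z'|$. If $\exp(\gamma\int_0^Tu_s^2\d s)$ is integrable, the BSDE with data $(\zeta,F)$ has a solution whose first component is bounded in modulus by $\|\zeta\|_\infty+\gamma^{-1}\log\E_t\exp(\gamma\int_t^Tu_s^2\d s)$.

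We also use the following consequence of optional stopping without comment. If a bounded It\^o process $\Theta$ has $\Q$-drift at least $|u|^2-|u'|^2$, then $\|u\|^2_{\BMO(\Q)}\le2\|\Theta\|_\infty+\|u'\|^2_{\BMO(\Q)}$.

For stopping times $\vartheta\le\vartheta'\le\vartheta+\ell$, the inequalities of Doob and Gr\"onwall give
\begin{equation}\label{eq:mom}
\E^\al_\vartheta R_{\vartheta'}^2\le C\bigg(R_\vartheta^2+\ell\,\E_\vartheta^\al\int_\vartheta^{\vartheta'}|\al_s|^2\d s\bigg).
\end{equation}
The seminorms $[\cdot]_\rho$ and $\sup_{B_\rho}|\cdot|$ are convex and, by Arzel\`a--Ascoli for the former, lower semicontinuous on $\Hc$. Jensen's inequality and the continuity of $Y^\al$ in $\Hc$ therefore give, almost surely for all $t$ and $\rho$,
\begin{equation}\label{eq:growth}
[Y_t^\al]_\rho\le C\big(\rho+\sqrt{\en^\al_t}\big),\qquad\sup_{B_\rho}|Y_t^\al|\le C(\rho^2+\en_t^\al).
\end{equation}
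In particular $J$ is well defined. Next, $D^\al$ is a martingale as soon as
\begin{equation}\label{eq:crit}
\al\1_{[0,\tau_N]}\in\BMO(\P)\text{ for all }N,\quad\text{and}\quad\sup_N\E\bigg[D^\al_{\tau_N}\int_0^{\tau_N}|\al_s|^2\d s\bigg]<\infty.
\end{equation}
Indeed $\E[D^\al_{\tau_N}]=1$ by (F2), and the stopped form of \eqref{eq:mom} gives $\E[D^\al_{\tau_N}\1_{\{\tau_N<T\}}]=O(N^{-2})$. With Gr\"onwall's lemma, this shows that controls with $|\al|\le CR$ are admissible. Stability under concatenation follows by multiplying densities and using \eqref{eq:mom}.

The norm in $\BMO(\P^\al)$ of a process supported in a stochastic interval depends only on the values of $\al$ there. By (F2), the spaces $\BMO(\P)$ and $\BMO(\P^\al)$, $\al\in\Ac$, therefore coincide on $[0,\tau_N]$, and contain the restriction of every admissible control. Replacing that restriction by another $A$-valued BMO process preserves admissibility.

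Finally, write Assumption \ref{ass:main}$(iii)$ at $(z,a^\star(z'))$ and $(z',a^\star(z))$ and add, then write it at $z=0$. Together with $(i)$--$(ii)$, this gives
\begin{equation}\label{eq:ham}
|a_t^\star(z)-a_t^\star(z')|\le C|z-z'|,\quad|H_t(z)|\le C(R_t^2+|z|^2),\quad f_t(y,a)\le CR_t^2-\frac{|a|^2}{4L}\ \text{ for }|y|\le R_t.
\end{equation}
The rest of this appendix uses only Assumption \ref{ass:main}$(i)$--$(ii)$.

\subsection{Dyadic energies}

The \emph{window} $(t_0,t_1,N)$ is the interval $I:=[t_0,\tau]$, where $\tau:=t_1\wedge\tau_N$, on the event $\{R_{t_0}<N\}$. Inequalities and BMO norms on a window refer to $I$ only. We say that $\al\in\Ac$ has \emph{size} $G$ on it if $G\ge N$ is a power of $2$ and, on $I$,
\[
[Y_t^\al]_{3N}\le G,\qquad\sup_{B_{3N}}|Y^\al_t|\le G^2,\qquad\en_t^\al\le G^2.
\]
By \eqref{eq:growth}, if $\en^\al\le KR^2$ on $[t_0,T]$, we can take $G\le C\sqrt KN$. Given $\eta\in\{1,\frac12,\frac14,\dots\}$, put
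\[
r:=\eta/G,\qquad\nu:=1/r,\qquad r_j:=2^{-j}r,\qquad\lambda_j:=2^{-j(1+\kappa)}.
\]
Thus $R\le G=\eta\nu$ on $I$. \emph{The constants $C$ do not depend on $N$, $G$ or $\eta$.}

Let $\psi_0:=r\nabla\chi_r$, and $\psi_j:=\chi_{r_j}-\chi_{r_{j-1}}$ for $j\ge1$. Fix a smooth $\theta$, equal to $1$ on $B_1$ and supported in $B_2$. Define bounded operators from $\Hc$ to $L^2(\R^n)$, smooth in $x$, by
\[
\big(S_j(x)\varphi\big)(y):=\eta^{-1}r_j^{-n/2}\,\theta\big((y-x)/r_j\big)(\psi_j*\varphi)(y).
\]
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\R^n)$. For $j\ge1$, $\psi_j$ is supported in $B_{r_j}$ and annihilates affine functions, while $\psi_0*\varphi=r\chi_r*\nabla\varphi$. By Taylor's formula, for $|x|\le N-1$,
\begin{equation}\label{eq:S}
\|\partial_x^iS_j(x)\varphi\|\le C\lambda_j(2^j\nu)^i[\varphi]_{3N}/G,\qquad i=0,1,2.
\end{equation}
Moreover, $P_{r_j}-P_{r_{j-1}}$ is convolution with $(\chi_{r_j}+\chi_{r_{j-1}})*\psi_j$, and $r\nabla P_r$ is convolution with $\chi_r*\psi_0$. By the Cauchy--Schwarz inequality,
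\begin{equation}\label{eq:point}
|(P_{r_j}-P_{r_{j-1}})\varphi(x)|\le C\eta\|S_j(x)\varphi\|,\qquad r|\nabla P_r\varphi(x)|\le C\eta\|S_0(x)\varphi\|.
\end{equation}

Let $\al,\al'\in\Ac$ have size $G$, with fields $(Y,Z)$ and $(Y',Z')$. The prefix $\delta$ denotes an unprimed quantity minus its primed counterpart. Set
\[
Q^j:=\|S_j(X)Y\|^2,\quad q^j:=\|S_j(X)Z\|,\quad Q:=\sum_{j\ge0}2^{j\kappa}Q^j,\quad q:=\Big(\sum_{j\ge0}2^{j\kappa}(q^j)^2\Big)^{1/2}.
\]
Define $\tilde Q$ and $\tilde q$ in the same way from $(\delta Y,\delta Z)$. Finally, let
\[
\eps:=[\delta Y]_{3N}/G\le2,\qquad m:=\nu+q+|\al|,\qquad w:=\nu\eps+\tilde q+|\delta\al|.
\]

\begin{lemma}\label{lem:energy}
On the window, the following hold.

$(i)$ $Q^j\le C\lambda_j^2$ and $\dr^\al(Q^j)\ge\frac12(q^j)^2-C\lambda_j^2(4^j\nu^2+2^j\nu|\al|)$. This remains true if $S_j(X)$ is replaced by $S_j(X_{t_0})$.

$(ii)$ $Q\le C$, $|\vol(Q)|\le C(q+\nu)$ and $\dr^\al(Q)\ge\frac12q^2-C\nu(\nu+|\al|)$. Also $\|m\|_{\BMO(\P^\al)}\le C\nu$.

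$(iii)$ $\tilde Q\le C\eps^2$, $|\vol(\tilde Q)|\le C(\tilde q+\nu\eps)$ and $\dr^\al(\tilde Q)\ge\frac14\tilde q^2-C|\delta\al|^2-C\eps^2m^2$.
\end{lemma}

\begin{proof}
Let $\d u=\beta\,\d t+v\cdot\d W^\al$ in $\Hc$, with $[u]_{3N}\le G\iota$ for a process $\iota\le2$. Write $S=S_j(X)$. It\^o's formula gives
\begin{align*}
\vol(\|Su\|^2)&=2\langle Su,Sv+\sigma^\top\partial_xSu\rangle,\\
\dr^\al(\|Su\|^2)&=\|Sv+\sigma^\top\partial_xSu\|^2+2\big\langle Su,\ S\beta+(\mu+\sigma b(\al))\cdot\partial_xSu+\tfrac12\Tr[\sigma\sigma^\top\partial_x^2Su]+\Tr[\sigma^\top\partial_xSv]\big\rangle.
\end{align*}
The variable $x$ enters $S_j(x)$ only through a scalar multiplier, so $\langle Su,\partial_{x_i}Sv\rangle=\langle\partial_{x_i}Su,Sv\rangle$. Using \eqref{eq:S}, Young's inequality and $|\mu+\sigma b(\al)|\le C(\nu+|\al|)$, we get $\|Su\|\le C\lambda_j\iota$ and
\begin{equation}\label{eq:scale}
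\begin{aligned}
|\vol(\|Su\|^2)|&\le C\lambda_j\iota\big(\|Sv\|+\lambda_j2^j\nu\iota\big),\\
\big|\dr^\al(\|Su\|^2)-\|Sv\|^2\big|&\le\tfrac12\|Sv\|^2+C\lambda_j^2\iota^2(4^j\nu^2+2^j\nu|\al|)+C\lambda_j\iota\|S\beta\|.
\end{aligned}
\end{equation}
For $u=Y$ we have $\iota=1$, $\beta=-f(\cdot,\al)$ and $\|S\beta\|\le C\lambda_j(1+|\al|)$. This proves $(i)$; freezing $X$ only removes terms.

Since $\sum_j2^{j\kappa}4^j\lambda_j^2=\sum_j2^{-j\kappa}<\infty$, part $(i)$ gives $\|q\|_{\BMO(\P^\al)}\le C\nu$. By \eqref{eq:scale}, the weighted series of drifts and of volatilities then converge in $L^1(I)$ and $L^2(I)$ respectively. Summing proves $(ii)$.

For $u=\delta Y$ we have $\iota=\eps$ and $\beta=-\delta f-Z'\cdot\delta b$, so that $\|S\beta\|\le C(\lambda_j+\|SZ'\|)|\delta\al|$. The series converge because $\tilde q\le q+q'$. As $q'\le q+\tilde q$, summation gives the first two bounds of $(iii)$ and
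\[
\dr^\al(\tilde Q)\ge\tfrac12\tilde q^2-C\eps^2\nu m-C\eps(m+\tilde q)|\delta\al|.
\]
Young's inequality and $\eps\le2$ finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diag}]
On the window $(0,T,N)$, \eqref{eq:point} gives $\sum_{j\ge1}|(P_{r_j}-P_{r_{j-1}})Z(X)|\le C\eta\sum_jq^j\le C\eta q$, and $q\in L^2(I)$ almost surely. The limit therefore exists a.e.\ and in $L^2(I)$. Finally, $\tau_N=T$ for $N>R_T$.
\end{proof}

\subsection{Reduction to a scalar equation}

Put $U:=P_rY(X)$, $V:=P_rZ(X)+\sigma^\top\nabla P_rY(X)$ and $e:=\widehat Z-V$. On $I$ we have $|U|\le G^2$ and $|U_t-J(t,\al)|\le\eta$.

\begin{lemma}\label{lem:scalar}
On the window, $\d U=-\big(h(V+e,\al)+g\big)\d t+V\cdot\d W$, where
\[
|e|\le C\eta m,\qquad|g|\le C\eta m^2,\qquad|\delta e|\le C\eta w,\qquad|\delta g|\le C\eta(m+w)w.
\]
\end{lemma}

\begin{proof}
It\^o's formula for $(x,\varphi)\mapsto P_r\varphi(x)$ gives the equation with
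\begin{equation}\label{eq:g}
g=(P_rf-f)(X,\al)-b(\al)\cdot\big(\widehat Z-P_rZ(X)\big)-\mu\cdot\nabla P_rY(X)-\tfrac12\Tr[\sigma\sigma^\top\nabla^2P_rY(X)]-\Tr[\sigma^\top\nabla P_rZ(X)].
\end{equation}
By \eqref{eq:point}, $|\widehat Z-P_rZ(X)|\le C\eta q$ and $|\nabla P_rZ(X)|\le C\eta\nu q$. Also
\[
|\nabla P_rY(X)|\le\eta\nu,\qquad|\nabla^2P_rY(X)|\le C\eta\nu^2,\qquad|(P_rf-f)(X,\al)|\le C\eta(1+|\al|).
\]
Since $|\mu|+|b(\al)|\le Cm$, the first two estimates follow. For the differences, the same five bounds hold with right-hand sides $C\eta\tilde q$, $C\eta\nu\tilde q$, $\eta\nu\eps$, $C\eta\nu^2\eps$ and $C\eta|\delta\al|$. The only further term is $\delta b\cdot(\widehat Z'-P_rZ'(X))$, which is at most $C\eta|\delta\al|(q+\tilde q)$ in modulus.
\end{proof}

\begin{lemma}\label{lem:ent}
The process $\Ec_t:=\E_t^\al[\eps_\tau^2+\int_t^\tau|\delta\al_s|^2\d s]$ is bounded on the window, and $\eps^2\le C\Ec$.
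\end{lemma}

\begin{proof}
It is bounded because $\delta\al\in\BMO(\P^\al)$ on $I$. Let $D$ be the density of $\P^{\al'}$ with respect to $\P^\al$ on $\mathcal F_\tau$, conditionally on $\mathcal F_t$. With $\Xi:=Y'_\tau+\int_t^\tau f_s(\cdot,\al'_s)\d s$, we have
\[
\delta Y_t=\E_t^\al\Big[\delta Y_\tau+\int_t^\tau\delta f_s\,\d s+(1-D)\Xi\Big].
\]
First, $\E^\al_t(1-\sqrt D)^2=2\E_t^\al[1-\sqrt D]\le-\E_t^\al\log D=\frac12\E_t^\al\int_t^\tau|\delta b|^2\d s\le C\Ec_t$. Second, $[\Xi]_{3N}\le CG+C\int_t^\tau|\al'|\d s$, so that
\[
\E_t^\al\big[(1+\sqrt D)^2[\Xi]_{3N}^2\big]\le2\E_t^\al[\Xi]_{3N}^2+2\E_t^{\al'}[\Xi]_{3N}^2\le C(G^2+\Ec_t).
\]
The inequalities of Jensen and Cauchy--Schwarz yield $\eps_t\le C(\sqrt{\Ec_t}+\Ec_t)$. This suffices when $\Ec_t\le1$. Otherwise use $\eps_t\le2$.
\end{proof}

\section{Proof of the characterisation theorem}\label{app:B}

Fix $\al^\star\in\Ac_K$, with fields $(Y,Z)$, and write $\P^\star:=\P^{\al^\star}$. Work on the window $(t,t+\ell,N)$ with $\eta=1$. In this appendix $C$ may depend on $K$ and $N$, but not on $\ell$ or on the deviation $\al$.

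Let $Z^t$ be the integrand of the $\P^\star$-martingale $s\mapsto Y_s(X_t)+\int_t^sf_u(X_t,\al_u^\star)\d u$. Applying $P_{r_j}$ to $Y$ and $f$ changes its terminal value by at most $Cr_j(1+\int_I|\al^\star|\d s)$. Hence $Z_s^t=\lim_jP_{r_j}Z_s(X_t)$ in $L^2(\d s\otimes\d\P^\star)$. It\^o's formula for $Y_s(X_t)^2$ and $\|Y_s\|_\Hc^2$ shows that $Z^t$ and $\|Z\|_\Hc$ have $\BMO(\P^\star)$ norm at most $C$ on $I$. Set
\[
\df_s:=|X_s-X_t|+|Z_s^t-\widehat Z_s|,\qquad\vartheta_\varrho:=\tau\wedge\inf\{s\ge t:|X_s-X_t|\ge\varrho\}.
\]
By (F1) and the Burkholder--Davis--Gundy inequality,
\begin{equation}\label{eq:incr}
\E_t^\star\sup_{s\in I}|X_s-X_t|^8\le C\ell^4.
\end{equation}

\begin{lemma}\label{lem:freeze}
As $\ell\downarrow0$, $\ell^{-1}\E_t^\star\int_I\df_s^2\d s\to0$ in probability. As $\varrho\downarrow0$, $\|\df\1_{[t,\vartheta_\varrho]}\|_{\BMO(\P^\star)}\to0$ uniformly in $\ell$.
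\end{lemma}

\begin{proof}
Consider the translates of $\chi_{r_j}+\chi_{r_{j-1}}$ by $x$ and by $x'$. Their difference is supported in $(x+B_{r_j})\cup(x'+B_{r_j})$, and has $L^2$ norm at most $Cr_j^{-n/2}(1\wedge2^j|x-x'|)$. Arguing as for \eqref{eq:point} and summing over the scales,
\[
\df_s\le C\sum_{j\ge0}\big(1\wedge2^j|X_s-X_t|\big)p_s^j,
\]
where $p^0:=1+\|Z\|_\Hc$, and $p_s^j:=\|S_j(X_s)Z_s\|+\|S_j(X_t)Z_s\|$ for $j\ge1$. Lemma \ref{lem:energy}$(i)$ gives $\|p^j\|^2_{\BMO(\P^\star)}\le C\lambda_j^2(1+4^j\ell)$. The norm in the second claim is thus at most $C\sum_j(1\wedge2^j\varrho)2^{-j\kappa}$, which tends to $0$.

For the first claim, \eqref{eq:incr} and the Cauchy--Schwarz inequality give
\[
\frac1\ell\E_t^\star\int_I\big(1\wedge2^j|X_s-X_t|\big)^2(p_s^j)^2\d s\le C\,\frac{1\wedge4^j\ell}{\ell}\bigg(\E_t^\star\Big(\int_I(p_s^j)^2\d s\Big)^2\bigg)^{1/2}.
\]
For fixed $j$, the right-hand side tends to $0$ with $\ell$. By (F1) and $(1\wedge x)(1+x)\le2x$, it is also at most $C4^j\lambda_j^2=C4^{-j\kappa}$. Conclude by Minkowski's inequality and dominated convergence in $j$.
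\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Let $\al\in\Ac$, and let $\vartheta$ be a stopping time with values in $I$. Since $Z^t\in\BMO(\P^\al)$ on $I$, Girsanov's theorem gives
\begin{equation}\label{eq:gain}
\E_t^\al\Big[Y_\vartheta(X_t)+\int_t^\vartheta f_s(X_t,\al_s)\d s\Big]-J(t,\al^\star)=\E_t^\al\int_t^\vartheta\big(h_s(\widehat Z_s,\al_s)-h_s(\widehat Z_s,\al_s^\star)+\mathfrak r_s\big)\d s.
\end{equation}
Here $\mathfrak r$ is the error made by replacing $(X_t,Z^t_s)$ with $(X_s,\widehat Z_s)$. Assumption \ref{ass:main} gives $|\mathfrak r|\le L|\al-\al^\star|\df$.

\emph{Necessity.} Let $\al^\star$ be an equilibrium. Put $\al_s:=a_s^\star(\widehat Z_s)$ if $s\le\tau_N$ and $|a_s^\star(\widehat Z_s)-\al_s^\star|\le N$, and $\al_s:=\al_s^\star$ otherwise. Then $\al\in\Ac$. On $\{R_t<N\}$, \eqref{eq:gain} with $\vartheta=\tau$ yields
\[
J(t,\al\otimes_{t+\ell}\al^\star)-J(t,\al^\star)\ge L^{-1}\E_t^\al\int_t^{t+\ell}|\al_s-\al_s^\star|^2\d s-LN\,\E_t^\al\int_I\df_s\d s.
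\]
As $\al-\al^\star$ is bounded, the conditional density of $\P^\al$ with respect to $\P^\star$ has a bounded second moment. The last expectation is therefore at most $C(\ell\,\E_t^\star\int_I\df_s^2\d s)^{1/2}$, which is $o(\ell)$ in probability. On $\{R_t\ge N\}$, $\al=\al^\star$ after $t$. Definition \ref{def:eq} and bounded convergence now give
\[
\frac1\ell\int_t^{t+\ell}\E^\al|\al_s-\al_s^\star|^2\d s\longrightarrow0\quad\text{for every }t<T.
\]
By Lebesgue's differentiation theorem, $\al=\al^\star$. Letting $N\to\infty$ proves \eqref{eq:foc}.

\emph{Verification.} Assume \eqref{eq:foc}. Work on $\{R_t<N-1\}$ and take $\vartheta=\vartheta_\varrho$ with $\varrho<1$. By \eqref{eq:incr}, $\P_t^\star[\vartheta<t+\ell]\le C\varrho^{-8}\ell^4$. On $\{\vartheta<t+\ell\}$, \eqref{eq:growth} and \eqref{eq:ham} give
\[
\E_\vartheta^\al\Big[Y_{t+\ell}(X_t)+\int_\vartheta^{t+\ell}f_s(X_t,\al_s)\d s\Big]-Y_\vartheta(X_t)\le\E_\vartheta^\al\Big[CR_{t+\ell}^2-\frac1{4L}\int_\vartheta^{t+\ell}|\al_s|^2\d s\Big]\le C.
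\]
The last step uses \eqref{eq:mom}, and holds for $\ell$ below a threshold independent of $\al$. Combining this with \eqref{eq:gain}, Assumption \ref{ass:main}$(iii)$ and Young's inequality, we find
\[
L^3\big(J(t,\al\otimes_{t+\ell}\al^\star)-J(t,\al^\star)\big)\le\E_t^\al\Big[\Theta_\vartheta+C\1_{\{\vartheta<t+\ell\}}\Big]-\frac12\E_t^\al\int_t^\vartheta|b_s(\al_s)-b_s(\al_s^\star)|^2\d s,
\]
where $\Theta_s:=\frac12L^6\int_t^s\df_u^2\d u$. The subtracted term is the conditional relative entropy of $\P^\al$ with respect to $\P^\star$ on $\mathcal F_\vartheta$. By Jensen's inequality, the right-hand side is at most
\[
\log\E_t^\star\exp\big(\Theta_\vartheta+C\1_{\{\vartheta<t+\ell\}}\big)\le\E_t^\star\int_t^\vartheta\ex^{\Theta_\vartheta-\Theta_s}\d\Theta_s+C\,\E_t^\star\big[\ex^{\Theta_\vartheta}\1_{\{\vartheta<t+\ell\}}\big].
\]
By Lemma \ref{lem:freeze} and (F1), we can fix $\varrho$ such that $\E_s^\star\ex^{2(\Theta_\vartheta-\Theta_s)}\le2$ on $[t,\vartheta]$, for all $\ell$. The last display is then at most $2\E_t^\star\Theta_\vartheta+C\varrho^{-4}\ell^2$. This bound does not involve $\al$, and is $o(\ell)$ in probability. As $N$ is arbitrary, \eqref{eq:unif} follows.
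\end{proof}

\section{Well-posedness of the BSDE system}\label{app:C}

\subsection{Stability and uniqueness}

For two admissible controls, let $\Delta_t(N):=\esssup\big(\1_{\{R_t\le N\}}\|\delta Y_t\|_{3N}\big)$. It is non-decreasing in $N$, and $\Delta_T\equiv0$.

\begin{proposition}\label{prop:stab}
For every $K$ there are $\ell_K,C_K>0$ with the following property. Let $N\ge2$, and let $\al,\al'\in\Ac_K$ satisfy \eqref{eq:foc} on $[0,\tau_N]$. Assume that $|\al|\le KR$, or that the second alternative of Assumption \ref{ass:act} holds. Then, for $0\le t_1-t_0\le\ell_K$,
\[
\Delta_{t_0}(N/2)\le\ex^{C_KN^2}\Delta_{t_1}(N)+\ex^{-N^2}.
\]
\end{proposition}

\begin{proof}
On the window $(t_0,t_1,N)$, take a common size $G$ with $KN\le G\le C_KN$. Steps 1 and 2 hold for any $t_1-t_0$.

\emph{Step $1$: an exponential moment.} We claim that for small $\eta$, with $c_0>0$ and $C$ independent of $\eta$,
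\begin{equation}\label{eq:expmom}
\E_{t_0}^\al\exp\Big(c_0\int_Im_s^2\d s\Big)\le\ex^{C\nu^2}.
\end{equation}
It is enough to find $\Psi$ with $|\Psi|\le C\nu^2$, $|\vol(\Psi)|\le Cm$ and $\dr^\al(\Psi)\ge cm^2-C\nu^2$, for a constant $c>0$. Indeed, for a small constant $c'>0$, $\exp\big(-c'\Psi+c'\int_{t_0}^\cdot(\frac c2m^2-C\nu^2)\d s\big)$ is then a positive supermartingale.

If $|\al|\le KR$, then $|\al|\le\nu$, and $\Psi=Q$ works by Lemma \ref{lem:energy}$(ii)$. In the other case $|\widehat Z|\le L(R+|\al|)$, so $|V|\le Cm$. By Lemma \ref{lem:scalar} and \eqref{eq:ham},
\[
\dr^\al(U)=-f(X,\al)-b(\al)\cdot e-g\ge\frac{|\al|^2}{4L}-C\nu^2-C\eta m^2.
\]
Hence $\Psi=U+Q$ works for small $\eta$.

\emph{Step $2$: a Lyapunov function.} By \eqref{eq:foc} and Lemma \ref{lem:scalar},
\[
\dr^\al(\delta U)=\big(H(\widehat Z')-H(\widehat Z)+b(\al)\cdot\delta\widehat Z\big)-b(\al)\cdot\delta e-\delta g.
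\]
Since $\al$ and $\al'$ are maximisers, the bracket lies between $0$ and $\delta b\cdot\delta\widehat Z$. Also $|\delta\al|\le C|\delta\widehat Z|\le C|\delta V|+C\eta w$. For small $\eta$ it follows that
\begin{equation}\label{eq:three}
|\dr^\al(\delta U)|\le C|\delta V|^2+C\eta(mw+w^2),\quad|\delta\al|^2\le C|\delta V|^2+C\eta w^2,\quad w^2\le C(\eps^2m^2+\tilde q^2+|\delta V|^2).
\end{equation}
For $\gamma\ge1$, put $\ch:=\cosh(\gamma\delta U)$, $\sh:=\sinh(\gamma\delta U)$ and
\[
\Lambda^0:=\ch(1+\sqrt\eta\,\tilde Q)-1,\qquad\Lambda:=\Lambda^0+\Ec.
\]
We may assume that $\sqrt\eta\,\tilde Q\le1$. It\^o's formula gives
\[
\dr^\al(\Lambda)=(1+\sqrt\eta\,\tilde Q)\Big(\frac{\gamma^2}2\ch|\delta V|^2+\gamma\sh\,\dr^\al(\delta U)\Big)+\sqrt\eta\,\ch\,\dr^\al(\tilde Q)+\sqrt\eta\,\gamma\sh\,\delta V\cdot\vol(\tilde Q)-|\delta\al|^2.
\]
We have $|\sh|\le\ch$ and $\sh^2\le2\ch(\ch-1)$. By Young's inequality and Lemma \ref{lem:energy}$(iii)$,
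\[
C\gamma|\sh|mw\le2(\ch-1)m^2+C\gamma^2\ch w^2,\qquad
\gamma|\sh\,\delta V\cdot\vol(\tilde Q)|\le\ch\big(\tfrac18\tilde q^2+\eps^2m^2+C\gamma^2|\delta V|^2\big).
\]
Together with \eqref{eq:three} and the drift bound of Lemma \ref{lem:energy}$(iii)$, this yields, with $C$ independent of $\gamma$ and $\eta$,
\[
\dr^\al(\Lambda)\ge\ch\Big[\Big(\frac{\gamma^2}2-C\gamma-C\gamma^2\sqrt\eta\Big)|\delta V|^2+\frac{\sqrt\eta}8\tilde q^2-C\gamma^2\eta w^2-C\sqrt\eta\,\eps^2m^2\Big]-2\eta(\ch-1)m^2.
\]
Fix $\gamma\ge4C$. When $\gamma^2\sqrt\eta$ is small, the last bound in \eqref{eq:three} absorbs the term in $w^2$. Therefore
\begin{equation}\label{eq:lyap}
\dr^\al(\Lambda)=\dr^\al(\Lambda^0)-|\delta\al|^2\ge-C\sqrt\eta\,m^2(\ch\eps^2+\ch-1).
\end{equation}
By Lemma \ref{lem:ent}, $\ch\eps^2\le C\Ec+4(\ch-1)\le C\Lambda$. We can thus fix $\eta$, independently of $N$ and $K$, so that \eqref{eq:expmom} holds and $\dr^\al(\Lambda)\ge-\frac12c_0m^2\Lambda$. Since $\Lambda$ is bounded, $\Lambda\exp(\frac12c_0\int_{t_0}^\cdot m^2\d s)$ is a submartingale, and
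\[
\Lambda_{t_0}\le\ex^{C\nu^2}\big(\E_{t_0}^\al\Lambda_\tau^2\big)^{1/2}.
\]
We have $|\delta U|\le\min(2G^2,\|\delta Y\|_{3N})$, so $\Lambda_\tau\le\ex^{CG^2}\|\delta Y_\tau\|_{3N}^2$. Conversely, $\|\delta Y\|_{3N}\le|\delta U|+CG^2\eps\le CG^2\sqrt\Lambda$. Since $\|\delta Y_\tau\|_{3N}\le4G^2$, we obtain
\begin{equation}\label{eq:amplify}
\|\delta Y_{t_0}\|_{3N}\le\ex^{C_KN^2}\Big(\Delta_{t_1}(N)+\P_{t_0}^\al[\tau<t_1]^{1/4}\Big).
\end{equation}

\emph{Step $3$: the exit probability.} Let $t_1-t_0\le\ell$. On $\{R_{t_0}\le N/2,\ \tau<t_1\}$,
\[
\frac N2\le|X_\tau-X_{t_0}|\le C\Big(\ell\int_Im_s^2\d s\Big)^{1/2}+\Big|\int_I\sigma_s\d W_s^\al\Big|.
\]
By \eqref{eq:expmom} and the exponential martingale inequality, $\P_{t_0}^\al[\tau<t_1]\le(\ex^{C_KN^2}+2n)\ex^{-N^2/(C\ell)}$ on $\{R_{t_0}\le N/2\}$. Insert this in \eqref{eq:amplify} and choose $\ell=\ell_K$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}$(ii)$--$(iii)$]
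Let $\al$ and $\al'$ be equilibria; in case $(iii)$, let $\al$ be the one of linear growth. Both satisfy \eqref{eq:foc} by Theorem \ref{thm:char}. For $K$ large, Proposition \ref{prop:stab} applies for every $N$. If $\Delta_{t_1}\equiv0$, then $\Delta_t(N/2)\le\ex^{-N^2}$ for $t\in[t_1-\ell_K,t_1]$ and all $N$. By monotonicity in $N$, $\Delta_t\equiv0$. After finitely many steps we get $Y=Y'$. Hence $Z=Z'$, $\widehat Z=\widehat Z'$ and $\al=\al'$.
\end{proof}

\subsection{An a priori bound}

We now also impose Assumption \ref{ass:coer}. For $M>R_0$, call $\al\in\Ac$ an \emph{$(M,t)$-solution} if $\al=a^\star(\widehat Z^\al)\1_{[0,\tau_M]}$ a.e.\ on $[t,T]$.

\begin{lemma}\label{lem:apriori}
There is $K_0$, independent of $M$ and $t$, such that every $(M,t)$-solution satisfies $\en^\al\le K_0R^2$ on $[t,T]$.
\end{lemma}

\begin{proof}
Let $K(s)$ be the least constant such that $\en^\al\le K(s)R^2$ on $[s,T]$. It is finite and non-increasing, and $K(T)=1$. Let $t\le t_0\le t_1\le t_0+\ell$. On $\{R_{t_0}\ge M\}$ we have $\en_{t_0}^\al=R_{t_0}^2$. Partition the complement according to the events $\{N/4\le R_{t_0}<N/2\}$, for $N=4,8,\dots$

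On the window $(t_0,t_1,N)$, take $G^2\le CK(t_0)N^2$, and stop at $\tau':=\tau\wedge\tau_M$. We compute under the measure $\P^0$ of the zero control. By Assumption \ref{ass:main}$(iii)$ and Lemmas \ref{lem:energy} and \ref{lem:scalar},
\begin{align*}
-\dr^0(U)&=H(\widehat Z)-b(0)\cdot(\widehat Z-e)+g\ge L^{-1}|\al|^2-C\nu^2-C\eta m^2,\\
\dr^0(Q)&=\dr^\al(Q)+\vol(Q)\cdot(b(0)-b(\al))\ge\tfrac14q^2-C\nu^2-C|\al|^2.
\end{align*}
Fix a small constant $c>0$, and then a small $\eta$, so that $\dr^0(cQ-U)\ge-C\nu^2$. Then
\[
-J(t_0,\al)\le C+C\ell K(t_0)N^2+\E^0_{t_0}|U_{\tau'}|,
\]
and $|U_{\tau'}|\le C(N^2+\en_{\tau'}^\al)$ by \eqref{eq:growth}. If $\tau'=t_1$ or $\tau'=\tau_M$, then $\en^\al_{\tau'}\le K(t_1)N^2$. Otherwise $\tau<t_1$ and $\en^\al_{\tau'}\le K(t_0)N^2$. This last case has conditional $\P^0$-probability at most $C\ell$, because $\E^0_{t_0}|X_\tau-X_{t_0}|^2\le CN^2\ell$.

Assumption \ref{ass:coer} now gives $\en_{t_0}^\al\le C(K(t_1)+\ell K(t_0))R_{t_0}^2$. The same argument applies at every time in $[t_0,t_1]$, so $K(t_0)\le CK(t_1)+C\ell K(t_0)$. Take $\ell=1/(2C)$ and iterate backwards from $T$.
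\end{proof}

\subsection{Existence}

\begin{lemma}\label{lem:local}
For every $M>R_0$ there is an $(M,0)$-solution.
\end{lemma}

\begin{proof}
The zero control is an $(M,T)$-solution. It suffices to turn an $(M,t_1)$-solution $\bar\al$ into an $(M,t_0)$-solution whenever $t_1-t_0$ is below a threshold depending only on $M$.

Consider the window $(t_0,t_1,M)$, and write $\|\cdot\|_*$ for the norm of $\BMO(\P)$ on $I$. Let $\mathfrak B$ be the set of controls that equal $\bar\al$ on $(t_1,T]$, vanish on $[0,t_1]\setminus I$, and satisfy $\|\al\|_*\le\mathfrak b$. It is a non-empty complete metric space. By (F2) and Lemma \ref{lem:apriori}, its elements are admissible and have a common size $G=G(\mathfrak b,M)$. The variable $U_\tau$ does not depend on $\al\in\mathfrak B$, and $|U_\tau|\le CK_0M^2$ by \eqref{eq:growth}.

We shall choose $\mathfrak b=\mathfrak b(M)$, then $\eta=\eta(\mathfrak b)$, and we require $t_1-t_0\le\nu^{-2}$. By Lemma \ref{lem:energy}$(ii)$, the $\P$-drift of $Q$ is at least $\frac14q^2-C\nu^2-C|\al|^2$. Hence $\|m\|_*\le C(1+\mathfrak b)$.

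\emph{Step $1$: the map.} Given $\al\in\mathfrak B$, with its processes $e$ and $g$, consider on $I$ the scalar BSDE
\[
\bar U_t=U_\tau+\int_t^\tau\big(H_s(\bar V_s+e_s)+g_s\big)\d s-\int_t^\tau\bar V_s\cdot\d W_s.
\]
Its generator is convex in $\bar V$. By \eqref{eq:ham}, Lemma \ref{lem:scalar} and $R\le\eta m$, it is locally Lipschitz as required in (F3), and is bounded by $C_1(|\bar V|^2+\eta m^2)$ for some $C_1\ge1$. Take $\eta$ so small that $4C_1^2\eta\|m\|_*^2\le1$ throughout $\mathfrak B$. Then (F1) and (F3) provide a solution with $|\bar U|\le CK_0M^2+1$.

The $\P$-drift of $\ex^{4C_1\bar U}$ is at least $4C_1^2\ex^{4C_1\bar U}(|\bar V|^2-\eta m^2)$. So $\|\bar V\|_*$ is bounded in terms of $M$ alone. Define $\mathcal T\al:=a^\star(\bar V+e)$ on $I$, and $\mathcal T\al:=\al$ elsewhere. Then $\|\mathcal T\al\|_*\le C(\|\bar V\|_*+\eta\|m\|_*)$ is bounded in terms of $M$ alone. We take this bound for $\mathfrak b$, so that $\mathcal T$ maps $\mathfrak B$ into itself.

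\emph{Step $2$: contraction.} Let $\al,\al'\in\mathfrak B$. The constants $C_{\mathfrak b}$ below do not depend on $\eta$. We have $\eps_\tau=0$ and $\|b(\al)\|_*\le C_{\mathfrak b}$. Lemma \ref{lem:ent} and (F2) give $\|\eps\|_\infty\le C_{\mathfrak b}\|\delta\al\|_*$. Lemma \ref{lem:energy}$(iii)$ then gives $\|w\|_*\le C_{\mathfrak b}\|\delta\al\|_*$.

Write $H(\bar V+e)-H(\bar V'+e')=\beta\cdot(\delta\bar V+\delta e)$, with $|\beta|\le|b(\mathcal T\al)|+|b(\mathcal T\al')|$. Then $\|\beta\|_*\le C_{\mathfrak b}$. Under the Girsanov transform $\Q$ of $\P$ with drift $\beta$, the bounded process $\delta\bar U$ has drift $-\beta\cdot\delta e-\delta g$, and it vanishes at $\tau$. By Lemma \ref{lem:scalar}, (F2) and the Cauchy--Schwarz inequality,
\[
\E_t^\Q\int_t^\tau|\beta\cdot\delta e+\delta g|\d s\le C_{\mathfrak b}\eta\|\delta\al\|_*.
\]
This bounds $\|\delta\bar U\|_\infty$. It\^o's formula for $(\delta\bar U)^2$ and (F2) then give $\|\delta\bar V\|_*\le C_{\mathfrak b}\eta\|\delta\al\|_*$. In particular, the bounded solution in Step 1 is unique. Finally $\|\mathcal T\al-\mathcal T\al'\|_*\le C_{\mathfrak b}\eta\|\delta\al\|_*$, so $\mathcal T$ is a contraction for small $\eta$.

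\emph{Step $3$: the fixed point.} If $\al=\mathcal T\al$, then $H(\bar V+e)=h(\bar V+e,\al)$. Lemma \ref{lem:scalar} gives $\d(\bar U-U)=(\bar V-V)\cdot\d W^\al$. As $\bar U-U$ is bounded and vanishes at $\tau$, we get $\bar V=V$. Thus $\al=a^\star(\widehat Z^\al)$ on $I$. After $t_1$ the fields of $\al$ and $\bar\al$ agree, so $\al$ is an $(M,t_0)$-solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}$(i)$]
Only existence remains. For integers $M>R_0$, let $\al^M$ be an $(M,0)$-solution, with fields $(Y^M,Z^M)$. By Lemma \ref{lem:apriori}, $\al^M\in\Ac_{K_0}$. By Assumption \ref{ass:act}, Proposition \ref{prop:stab} applies to $(\al^M,\al^{M'})$ whenever $N\le M\wedge M'$, with $K$ independent of $M$ and $M'$.

\emph{Step $1$: convergence.} Let $\bar\Delta_t(N):=\limsup_{M,M'\to\infty}\sup_{s\ge t}\Delta_s(N)$. If $\bar\Delta_{t_1}\equiv0$, then $\bar\Delta_{t_0}(N/2)\le\ex^{-N^2}$ for $t_0\ge t_1-\ell_K$ and all $N$. By monotonicity, $\bar\Delta_{t_0}\equiv0$. Hence $\bar\Delta_0\equiv0$. With \eqref{eq:growth}, this shows that $Y^M$ converges in $\Hc$, uniformly on each $[0,\tau_N]$. The limit $Y$ satisfies $\|Y\|_\Hc\le CR^2$ and $Y_T=\xi$.

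Apply \eqref{eq:lyap} on the window $(0,T,N)$. As $M,M'\to\infty$, both $\Lambda^0$ and $\ch\eps^2+\ch-1$ tend to $0$ uniformly, while $\|m\|_{\BMO(\P^{\al^M})}\le C\nu$. So $\delta\al\to0$ in $\BMO(\P^{\al^M})$, and in $\BMO(\P)$ by (F2). Thus $\al^M$ converges to a control $\al$, in $\BMO(\P)$ on each $[0,\tau_N]$.

\emph{Step $2$: identification.} Along a subsequence, almost surely, $\al^M\to\al$ in $L^2([0,T])$ and $D^{\al^M}\to D^\al$ uniformly. Fatou's lemma gives \eqref{eq:crit}, and its conditional form gives $\al\in\Ac_{K_0}$.

Since $f$ is continuous with quadratic growth in $a$, the processes $\mathcal N^M:=Y^M+\int_0^\cdot f_s(\cdot,\al_s^M)\d s$ converge uniformly in $\Hc$ to $\mathcal N:=Y+\int_0^\cdot f_s(\cdot,\al_s)\d s$. Each $D^{\al^M}\mathcal N^M$ is a continuous $\P$--local martingale. Hence so is $D^\al\mathcal N$, and the integrands $D^{\al^M}(Z^M+\mathcal N^Mb(\al^M))$ converge in probability in $L^2([0,T];\Hc^d)$.

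Thus $\mathcal N$ is a $\P^\al$--local martingale. It is dominated by $C(R_T^2+\int_0^T|\al_s|^2\d s)$, so it is a martingale. It follows that $Y=Y^\al$, and that $Z^M\to Z^\al$ in probability in $L^2([0,T];\Hc^d)$.

Finally, consider the pair $(\al,\al^M)$ on the window $(0,T,N)$. Lemma \ref{lem:energy}$(iii)$ shows that $\tilde q\to0$ in $\BMO(\P^\al)$. Since $|\delta\widehat Z|\le|P_r\delta Z(X)|+C\tilde q$, we get $\widehat Z^M\to\widehat Z^\al$ in measure. Passing to the limit in $\al^M=a^\star(\widehat Z^M)$ gives \eqref{eq:foc}. By Theorem \ref{thm:char}, $\al$ is an equilibrium.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:PR}]
Fix $\al\in\Ac$. The last two equations of \eqref{eq:PR} are linear. By dominated convergence under $\P^\al$, their only solutions with the stated growth have $\partial Y=\nabla Y^\al$ and $\partial\partial Y=\nabla^2Y^\al$. Proposition \ref{prop:diag}, applied to $(\partial_{y_i}f,\partial_{y_i}\xi)$, shows that $\nabla P_rZ^\al(X)=P_r\partial Z(X)$ converges to $\widehat{\partial Z}$ in $L^2([0,T])$ as $r=2^{-j}\to0$. Letting $r\to0$ in Lemma \ref{lem:scalar} and \eqref{eq:g} gives
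\[
\d J(t,\al)=-\Big(h_t(\widehat Z_t^\al,\al_t)-\tfrac12\Tr\big[\sigma_t\sigma_t^\top\widehat{\partial\partial Y}_t\big]-\Tr\big[\sigma_t^\top\widehat{\partial Z}_t\big]\Big)\d t+\big(\widehat Z_t^\al+\sigma_t^\top\widehat{\partial Y}_t\big)\cdot\d W_t.
\]
For $\al=\al^\star$ this is the first equation of \eqref{eq:PR}, which proves existence.

Conversely, take a solution with control $\al$. Subtracting the last display from its first equation gives
\[
\d\big(\mathcal Y_t-J(t,\al)\big)=\big(\mathcal Z_t-\sigma_t^\top\widehat{\partial Y}_t-\widehat Z_t^\al\big)\cdot\d W_t^\al.
\]
This local martingale is dominated by $CR_T^2$ and vanishes at $T$, so it is zero. Hence $\al=a^\star(\widehat Z^\al)$, and $\al=\al^\star$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:markov}]
Fix $t$, and freeze the Brownian path $\omega$ on $[0,t]$. For almost every $\omega$, the shifted control is admissible for the problem started from $(t,X_t(\omega))$, with a constant depending on $R_t(\omega)$. Its fields and their diagonal are the shifts of those of $\al^\star$, so it satisfies \eqref{eq:foc}. By Theorem \ref{thm:main}$(ii)$, it depends on $\omega$ only through $X_t(\omega)$.

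For bounded Borel $\varphi$, the variable $\ell^{-1}\E_t\int_t^{t+\ell}\varphi(\al_s^\star)\d s$ is therefore $\sigma(X_t)$-measurable up to null sets. For almost every $t$ it converges in $L^1$ to $\varphi(\al_t^\star)$ as $\ell\downarrow0$. Taking $\varphi(a)=\arctan a_i$ and conditioning on $(t,X_t)$ under $\d t\otimes\d\P$ gives the Borel map $\phi$.
\end{proof}

\end{document}
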